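# Plug and Play Kalman Filtering: The Exact Block-Diagonal Covariance Bounds Attainable on All Covers of a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which block-diagonal bounds on the joint error covariance can be guaranteed by partition-based estimators that exchange data with their neighbors once per sample. The subsystems are linear, the noise is Gaussian with positive definite covariance, and links carry messages in both directions. The bound is required to hold on every *cover* of the network, that is, on every network assembled from copies of its subsystems with the same local connections. These are exactly the bounds that local plug and play tests can certify without globally unique names. For a tree, the requirement concerns only the network itself.

We prove that, at a given time, such a bound is attainable if and only if a set of linear matrix inequalities (LMIs) with the sparsity of the network is feasible. The competing estimators may be nonlinear, use unlimited messages, and be designed centrally for each cover. Every attainable bound is attained by a linear filter in which a subsystem estimates only its own trajectory and those of its neighbors. In steady state, a window of length $O(\kappa^3\log(2/\epsilon))$ loses at most a factor $1+\epsilon$, where $\kappa$ bounds the ratio of the covariance bound to the process noise. If the links of the cover may be re-matched at every sample, the predictor of Farina and Carli, with gains computed from LMIs, attains every attainable finite-horizon bound. In that case a one-step LMI is necessary and sufficient for a uniform steady-state bound to exist.

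## I. Introduction

Power grids, water networks and process plants consist of many coupled subsystems, which are added, removed and replaced during the life of the plant. In *partition-based estimation*, each subsystem reconstructs its own state from its measurements and from messages sent by its neighbors [1], [2]. A design is called *plug and play* (PnP) when its guarantees follow from tests that the subsystems carry out locally [3], [4].

Farina and Carli [1] introduced a PnP distributed Kalman filter (DKF) that uses one exchange per sample. It guarantees that the joint error covariance is at most $\mathrm{diag}(P_1,\dots,P_M)$. Such a bound remains usable when the estimates of different subsystems are combined, since it accounts for all cross-correlations. To obtain it, each subsystem multiplies its covariance by the number of its successors. Convergence is proved under a sufficient small-gain condition, and it is observed in [1] that detectability is not enough. This leaves open how much of the loss is due to the algorithm, and how much must be paid by any PnP estimator with the same communication pattern.

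Three lines of work are close to this question.

- For one known network, optimal estimation with delayed information sharing is a convex problem [5], [6], and on trees it can suffice to exchange estimates of a common unknown [7]. For the dual control problem, spatial truncation is near-optimal on graphs of subexponential growth [8], [9]. It uses several hops per sample.
- Recent distributed filters obtain stability through inner iterations [10], or optimize each fusion step by semidefinite programming [11].
- Dissipativity with neutral supply rates gives synthesis LMIs on arbitrary graphs, for ideal and for uncertain links [12]. On acyclic networks, such supply rates exist whenever an additive quadratic Lyapunov function does [13].

To our knowledge, these works do not characterize the covariance bounds that can be certified locally. Nor do they show that a filter using only neighboring variables can match all estimators with one exchange per sample.

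In this paper we do both, for linear Gaussian subsystems with positive definite noise covariances and two-way links. We require the bound to hold on all covers of the network, and we prove that this is equivalent to local certifiability (Corollary 2). The main results are the following.

1. A block-diagonal bound is attainable at a given time on all fixed covers if and only if explicit LMIs are feasible. A filter that conserves information on each link attains it (Theorem 1).
2. Every steady-state bound attainable on all fixed covers is attained within a factor $1+\epsilon$ by a finite-memory version of this filter (Theorem 2). On a tree, the filter therefore matches, within this factor, every block-diagonal bound of every centrally designed estimator with the same communication pattern (Corollary 1).
3. If links may be re-matched at every sample, the predictor of [1] with suitable gains is optimal in the sense of item 1. A one-step LMI decides whether a uniform steady-state bound exists (Theorem 3).

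Splitting an information matrix among several filters is the principle of Carlson's federated filter [14]. The use of covers to limit local algorithms is due to Angluin [15]. Our main work is the converse, that information splitting loses nothing. Its proof is in the spirit of dilation theory for operators with a causal sparsity pattern [16]. It also uses an elementary form of the approximation of representations of free groups by permutations [17].

Section II states the problem and introduces the filter. Section III gives the exact design conditions, and Section IV treats PnP operations. Section V contains examples and Section VI concludes. The proofs are in the Appendix.

**Notation.** Inequalities between symmetric matrices refer to the semidefinite order. We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, $\|X\|^2=\langle X,X\rangle$ and $\|X\|_W^2=\langle X,WX\rangle$, for both vectors and matrices. The spectral norm is $\|\cdot\|_{\rm op}$ and the pseudoinverse is $(\cdot)^\dagger$. Bold letters denote collective quantities, for example $\mathbf P=\mathrm{diag}(P_1,\dots,P_M)$.

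## II. The distributed filter

### A. Statement of the problem

Consider $M$ subsystems on an undirected graph, and let $\mathcal N_i$ be the set of neighbors of $i$, with $i\notin\mathcal N_i$. The model is

$$
x_i(k+1)=A_{ii}x_i(k)+\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k), \tag{1}
$$

with $x_i\in\mathbb R^{n_i}$. Any of the matrices $A_{ij}$ and $C_i$ may be zero. The following assumption holds throughout.

**Assumption 1.** The vectors $x_i(0)$, $w_i(k)$, $v_i(k)$ are independent, zero-mean and Gaussian, with covariances $S_i>0$, $Q_i>0$, $R_i>0$.

A *switching cover* consists of units $u=(i,s)$, $s=1,\dots,N$, for some $N\ge1$. Unit $(i,s)$ is a copy of subsystem $i$ with its own independent noise. For each $j\in\mathcal N_i$, it is linked at time $k$ to the unit $(j,\pi_{ij}^k(s))$, which plays the role of $j$ in (1). Here $\pi^k_{ij}=(\pi^k_{ji})^{-1}$ are arbitrary permutations. The cover is *fixed* if they do not depend on $k$. The network itself is the cover with $N=1$. On a cover, $\mathbf P$ denotes the block-diagonal matrix with block $P_i$ for each copy of $i$, and similarly for $\mathbf S,\mathbf Q,\mathbf R$.

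Write $(u,k)\to(u',k+1)$ if $u=u'$ or if the two units are linked at time $k$. Let $\preceq$ be the reflexive and transitive closure of this relation. In a *distributed estimator*, $\hat x_{u'}(T)$ is any square-integrable function of

$$
\{y_u(k):\ k<T,\ (u,k)\preceq(u',T)\}.
$$

This is all that one exchange per sample can deliver. No limit is placed on memory or message size, and the functions may depend on the whole cover. We set $\mathbf e=\mathbf x-\hat{\mathbf x}$ and $\Pi(k)=\mathbb E\{\mathbf e(k)\mathbf e(k)^\top\}$.

**Definition 1.** Let $P_i>0$, and consider either the class of fixed covers or that of switching covers.

- $\mathbf P$ is *attainable at time $T$* if each cover in the class has a distributed estimator with $\Pi(T)\le\mathbf P$.
- $\mathbf P$ is a *steady-state bound* if each cover in the class has a distributed estimator such that, for every $\eta>0$, $\Pi(k)\le(1+\eta)\mathbf P$ for all large $k$.

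### B. Distributed prediction scheme

Fix $T\ge1$ and let $z_i=(x_i(0),\dots,x_i(T))$. Subsystem $i$ estimates

$$
\zeta_i=\big(z_i,(z_j)_{j\in\mathcal N_i}\big).
$$

For a link with $i<j$, put $\zeta_{ij}=\zeta_{ji}=(z_i,z_j)$. Define selection matrices by $E_{ij}\zeta_i=\zeta_{ij}$ for all $j\in\mathcal N_i$, and $\Gamma_i\zeta_i=x_i(T)$. Define $H_i(k)$ and $b_i(k)$ by

$$
H_i(k)\zeta_i-b_i(k)=\begin{bmatrix}Q_i^{-1/2}\big(x_i(k)-A_{ii}x_i(k-1)-\sum_{j\in\mathcal N_i}A_{ij}x_j(k-1)\big)\\ R_i^{-1/2}\big(C_ix_i(k)-y_i(k)\big)\end{bmatrix}. \tag{2}
$$

For $k=0$ the first block is replaced by $S_i^{-1/2}(x_i(0)-\hat x_i(0))$, where $\hat x_i(0)=0$ unless stated otherwise. For $k=T$ the second block is omitted. Thus $b_i(k)$ is known to subsystem $i$. The value of (2) on the true trajectory is a normalized noise, denoted $r_i(k)$.

At each step, subsystem $i$ places an information matrix $D_{ij}(k)$ on each of its links and takes back $B_{ij}(k)$. Its information matrices evolve as

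$$
\begin{aligned}
Y_i(0)&=H_i(0)^\top H_i(0),\\
Z_i(k)&=Y_i(k)-\sum_{j\in\mathcal N_i}E_{ij}^\top D_{ij}(k)E_{ij},\\
Y_i(k+1)&=Z_i(k)+\sum_{j\in\mathcal N_i}E_{ij}^\top B_{ij}(k)E_{ij}+H_i(k+1)^\top H_i(k+1).
\end{aligned}\tag{3}
$$

The design problem $\mathrm{FIX}(T,\mathbf S,\mathbf P)$ is to find $D_{ij}(k)\ge0$ and $B_{ij}(k)\ge0$, for $0\le k<T$, such that

$$
D_{ij}(k)+D_{ji}(k)=B_{ij}(k)+B_{ji}(k),\qquad Z_i(k)\ge0,\qquad Y_i(T)\ge\Gamma_i^\top P_i^{-1}\Gamma_i. \tag{4}
$$

These conditions are jointly linear in $D$, $B$, $S_i^{-1}$ and $P_i^{-1}$. Those of subsystem $i$ involve only its own model and the variables of its links.

**Algorithm 1.** All minimizers are taken with minimum norm. Subsystem $i$ starts from $\hat\zeta_i(0)=\arg\min_\zeta\|H_i(0)\zeta-b_i(0)\|^2$. For $k=0,\dots,T-1$ it performs three steps.

1. It sends $m_{ij}=E_{ij}\hat\zeta_i(k)$ to each neighbor $j$ and receives $m_{ji}$.
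2. For each link it computes the following estimate, which is the same at both ends:
$$
\hat\zeta_{ij}(k)=\arg\min_\xi\ \|\xi-m_{ij}\|^2_{D_{ij}(k)}+\|\xi-m_{ji}\|^2_{D_{ji}(k)}.
$$
3. It computes $\hat\zeta_i(k+1)$ as the minimizer of
$$
\|\zeta-\hat\zeta_i(k)\|^2_{Z_i(k)}+\sum_{j\in\mathcal N_i}\|E_{ij}\zeta-\hat\zeta_{ij}(k)\|^2_{B_{ij}(k)}+\|H_i(k+1)\zeta-b_i(k+1)\|^2 .
$$

The output is $\hat x_i(T)=\Gamma_i\hat\zeta_i(T)$. On a cover, all copies of $i$ use the same matrices. This is a linear distributed estimator.

### C. Main properties

**Proposition 1.** Suppose that (4) holds. On every fixed cover and for every realization of the noise, Algorithm 1 satisfies

$$
\|\mathbf e(T)\|^2_{\mathbf P^{-1}}\le\|\mathbf e(0)\|^2_{\mathbf S^{-1}}+\sum_{k=0}^{T-1}\Big(\|\mathbf w(k)\|^2_{\mathbf Q^{-1}}+\|\mathbf v(k)\|^2_{\mathbf R^{-1}}\Big). \tag{5}
$$

In particular, $\Pi(T)\le\mathbf P$.

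A solution of $\mathrm{FIX}(\ell,\mathbf P,\mathbf P)$ also defines a time-invariant *window filter*. Set $\hat x_i(k)=0$ for $k<\ell$. For $k\ge\ell$, let $\hat x_i(k)$ be the output of a run of Algorithm 1 started at time $k-\ell$ from $\hat x_i(k-\ell)$. The active runs share one message per sample, of $\ell(\ell+1)(n_i+n_j)$ numbers on the link $\{i,j\}$.

**Proposition 2.** Suppose that $\mathrm{FIX}(\ell,\mathbf P,\mathbf P)$ is feasible, and choose $\lambda\in(0,1)$ with $P_i-Q_i\le\lambda P_i$ for all $i$. On every fixed cover, the window filter has exponentially stable error dynamics and

$$
\Pi(k)\le\big(1+c\lambda^{\lfloor k/\ell\rfloor}\big)\mathbf P,
$$

where $c$ does not depend on the cover.

## III. Exact design conditions

We now show that the conditions of Section II are also necessary.

### A. Finite horizon

**Theorem 1.** The bound $\mathbf P$ is attainable at time $T$ for fixed covers if and only if $\mathrm{FIX}(T,\mathbf S,\mathbf P)$ is feasible. In that case Algorithm 1 attains it on all fixed covers.

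A general estimator may collect and process the measurements of all subsystems within $T$ hops, whose number can grow exponentially with $T$. By Theorem 1, this yields no better bound than a filter that stores only the trajectories of its neighbors.

### B. Steady state

**Theorem 2.** Let $\bar{\mathbf P}$ be a steady-state bound for fixed covers. Let $\kappa\ge1$ satisfy $\bar P_i\le\kappa Q_i$ for all $i$, and let $0<\epsilon\le1$. Then $\mathrm{FIX}(\ell,\mathbf P,\mathbf P)$ is feasible for

$$
\mathbf P=(1+\epsilon)\bar{\mathbf P},\qquad \ell=2\,\lceil4\kappa^2\rceil\,\lceil6\kappa\log(2/\epsilon)\rceil. \tag{6}
$$

In particular, a steady-state bound exists if and only if $\mathrm{FIX}(\ell,\mathbf P,\mathbf P)$ is feasible for some $\ell$ and $\mathbf P$.

The window (6) depends on the network only through $\kappa$. No growth condition on the graph, weak coupling or local detectability is assumed.

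### C. Tree networks

**Corollary 1.** Suppose that the graph is a tree. Then Theorems 1 and 2 hold with Definition 1 applied to the network (1) alone. Moreover, $\mathrm{FIX}(\ell,\mathbf P,\mathbf P)$ is feasible for some $\ell$ and $\mathbf P$ if and only if the collective pair $(\mathbf A,\mathbf C)$ is detectable.

The power network benchmarks of [1] have this topology.

## IV. Plug and play features

### A. Local acceptance tests

We first explain why covers are the right requirement for PnP design. Fix $T$. Label each subsystem with its model, its declared bound $P_i$ and any design data, which may have been computed centrally. Its *view of radius $\varrho$* is the labeled tree of the walks of length at most $\varrho$ that start from it. This is what $\varrho$ exchanges reveal when names are not guaranteed to be unique across the network [15].

A *local test* accepts or rejects a view. It is *sound* if every finite network whose subsystems all accept has a distributed estimator with $\Pi(T)\le\mathbf P$. Checking the covariance recursion of [1] is an example of radius one.

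**Corollary 2.** The following are equivalent.

- (a) For some sound test of some radius, there are design data with which all subsystems of (1) accept $\mathbf P$.
- (b) The same holds with radius one.
- (c) $\mathrm{FIX}(T,\mathbf S,\mathbf P)$ is feasible.

Thus (4) is the least conservative local test. The statement concerns verification. Finding a solution of (4) is a convex problem that is coupled along the links.

### B. On-line plug-in, unplug and replacement

Now let the links change while the filter runs. Consider the predictor

$$
\begin{aligned}
\hat x_i^F(k)&=\hat x_i(k)+\big(\Omega_i(k)+C_i^\top R_i^{-1}C_i\big)^\dagger C_i^\top R_i^{-1}\big(y_i(k)-C_i\hat x_i(k)\big),\\
\hat x_i(k+1)&=A_{ii}\hat x_i^F(k)+\sum_{j\in\mathcal N_i}A_{ij}\hat x_j^F(k).
\end{aligned}\tag{7}
$$

For $\Omega_i(k)=P_i(k)^{-1}$ this is the predictor of [1]. We change only the choice of $\Omega_i(k)$.

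The problem $\mathrm{SW}(T,\mathbf S,\mathbf P)$ is to find matrices $\Omega_i(k)\ge0$, with $\Omega_i(0)=S_i^{-1}$ and $\Omega_i(T)=P_i^{-1}$, and quadratic forms $q^k_{ij}(x,\xi)=-q^k_{ji}(\xi,x)$, such that

$$
\Big\|A_{ii}x+\sum_{j\in\mathcal N_i}A_{ij}\xi_j+w\Big\|^2_{\Omega_i(k+1)}\le\|x\|^2_{\Omega_i(k)}+\|C_ix\|^2_{R_i^{-1}}+\|w\|^2_{Q_i^{-1}}+\sum_{j\in\mathcal N_i}q^k_{ij}(x,\xi_j) \tag{8}
$$

for all $i$, all $k<T$ and all vectors $x,\xi_j,w$. This is a dissipation inequality with neutral supply rates, as in [12], and it is an LMI.

Call a link *open* at time $k$ if it carries neither coupling nor data, so that its terms are dropped from (1) and (7). A unit is unplugged when all its links are open.

**Theorem 3.** For switching covers, the following hold.

1. The bound $\mathbf P$ is attainable at time $T$ if and only if $\mathrm{SW}(T,\mathbf S,\mathbf P)$ is feasible. In that case (7) attains it, even if arbitrary links are open at arbitrary times.
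2. Proposition 2 and Theorem 2 hold with $\mathrm{SW}$ in place of $\mathrm{FIX}$ and (7) in place of Algorithm 1.
3. A steady-state bound exists if and only if $\mathrm{SW}(1,\mathbf P,\mathbf P)$ is feasible for some $\mathbf P$. In that case (7), with the constant matrices $\Omega_i=P_i^{-1}$, achieves the steady-state bound $\mathbf P$, also with open links.

Under the condition in item 3, unplugging needs no test or redesign. To plug in a new subsystem, one can solve (8) for it and its neighbors with the other variables fixed, and free more variables if this fails. If the whole problem is infeasible, no steady-state bound holds on all switching covers of the enlarged network, whatever estimators are used.

### C. Conservativeness of the DKF recursion

Let $\varsigma_j$ be the number of indices $i$, possibly including $j$, with $A_{ij}\ne0$. The recursion of [1] is

$$
P_i(k+1)=Q_i+\sum_j\varsigma_jA_{ij}P_j^F(k)A_{ij}^\top,\qquad P_j^F=P_j-P_jC_j^\top(C_jP_jC_j^\top+R_j)^{-1}C_jP_j. \tag{9}
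$$

**Corollary 3.** Start (9) from zero. If it converges, then (1) has a steady-state bound for switching covers. Conversely, it converges if the network with matrices $\sqrt{\varsigma_j}A_{ij}$ has such a bound.

## V. Examples

The following examples, with scalar subsystems and $Q_i=R_i=1$, show that the conditions above are distinct.

**A. The recursion (9) fails, but on-line PnP is possible.** Let $M=2$, $C_i=0$, $A_{ii}=0.9$ and $A_{12}=A_{21}=0.05$. Then (9) reads $p(k+1)=1.625\,p(k)+1$ and diverges. Take $\Omega_i=\omega=0.0975$ and $q_{ij}(x,\xi)=\omega(\xi^2-x^2)/19$. Inequality (8) follows from the Cauchy–Schwarz inequality, because

$$
\frac{0.81}{18\omega/19}+\frac{0.0025}{\omega/19}+1=\frac1\omega .
$$

**B. A bound exists for fixed covers, but not for switching covers.** Let $M=2$, $A_{11}=2$, $A_{21}=1$, $A_{12}=A_{22}=0$, $C_1=0$ and $C_2=1$. This is an observable tree, so Corollary 1 applies. When the link is open, subsystem 1 is unstable and unobserved. Hence $\mathrm{SW}(1,\mathbf P,\mathbf P)$ is infeasible. By Theorem 3, re-matching alone already excludes a uniform bound, with no link ever open.

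**C. A detectable network with no steady-state bound for fixed covers.** Let the graph be a triangle, let $C_i=0$, and let every row of $\mathbf A$ be $(1,1,-2)$. Then $\mathbf A^2=0$. Take the cover with $N=2$ in which only the links $\{1,2\}$ are crossed. The difference between the two copies evolves with the signs of $A_{12}$ and $A_{21}$ reversed. That matrix has eigenvalue $2$, with eigenvector $(1,-1,0)$, so the error on this cover is unbounded.

## VI. Conclusions

For one two-way exchange per sample, LMIs describe exactly the block-diagonal covariance bounds that can be guaranteed on all covers of a network. With fixed links these bounds are attained by conserving information on each link, and a finite window suffices in steady state up to any prescribed factor. With arbitrary re-matching, the predictor of Farina and Carli suffices once its gains are redesigned.

On graphs with cycles, a central design for one given network can do better, as Example C shows. The necessity part of Theorem 3 uses re-matching at every sample. Exact conditions under a dwell time, and for singular process noise, remain open.

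## Appendix: Proofs

We use three standard facts.

**(F1)** If $\hat\zeta$ minimizes $f(\zeta)=\sum_l\|K_l\zeta-c_l\|^2_{W_l}$, where $W_l\ge0$, and $Y=\sum_lK_l^\top W_lK_l$, then $\|\zeta-\hat\zeta\|_Y^2=f(\zeta)-f(\hat\zeta)\le f(\zeta)$.

**(F2)** Call $XX^\top$ the Gram matrix of $X$. If $X$ and $X'$ have the same size and the same Gram matrix, then $X'=XV$ for an orthogonal $V$.

**(F3)** Consider a cone defined by homogeneous linear equations and LMIs, with a point satisfying the equations and, strictly, the LMIs. A linear functional that is nonnegative on the cone is a sum of inner products of the constraint maps with multipliers, and the multipliers of the LMIs are positive semidefinite. This is the conic duality theorem [18].

### A. Proof of Proposition 1

A fixed cover is itself a network of the form (1) satisfying (4), so we use the indices $i,j$. Put $\tilde\zeta_i(k)=\zeta_i-\hat\zeta_i(k)$ and $\tilde\zeta_{ij}(k)=\zeta_{ij}-\hat\zeta_{ij}(k)$. Apply (F1) to steps 2 and 3 at the true trajectory. With (3) and (4), this gives

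$$
\|\tilde\zeta_{ij}(k)\|^2_{B_{ij}(k)+B_{ji}(k)}\le\|E_{ij}\tilde\zeta_i(k)\|^2_{D_{ij}(k)}+\|E_{ji}\tilde\zeta_j(k)\|^2_{D_{ji}(k)},
$$

$$
\|\tilde\zeta_i(k+1)\|^2_{Y_i(k+1)}\le\|\tilde\zeta_i(k)\|^2_{Z_i(k)}+\sum_{j\in\mathcal N_i}\|\tilde\zeta_{ij}(k)\|^2_{B_{ij}(k)}+\|r_i(k+1)\|^2 .
$$

Summing over subsystems and links,

$$
\sum_i\|\tilde\zeta_i(k+1)\|^2_{Y_i(k+1)}\le\sum_i\|\tilde\zeta_i(k)\|^2_{Y_i(k)}+\sum_i\|r_i(k+1)\|^2 .
$$

Also $\|\tilde\zeta_i(0)\|^2_{Y_i(0)}\le\|r_i(0)\|^2$. The last condition in (4) now yields (5).

The error is linear in the normalized noise $\mathbf r$. Hence $\mathbf P^{-1/2}\mathbf e(T)=\mathbf F\mathbf r$, and (5) says that $\|\mathbf F\|_{\rm op}\le1$. Since $\mathbf r$ has identity covariance, $\Pi(T)\le\mathbf P$. ∎

### B. Proof of Proposition 2

The error $\mathbf e(k)$ is linear in $\mathbf x(k-\ell)$, $\hat{\mathbf x}(k-\ell)$ and the noises at times $k-\ell,\dots,k-1$. By (5), it vanishes when $\mathbf e(k-\ell)$ and these noises vanish. Therefore

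$$
\mathbf e(k)=\mathbf A_e\,\mathbf e(k-\ell)+\mathbf n(k),
$$

where $\mathbf n(k)$ depends only on these noises and is independent of $\mathbf e(k-\ell)$. Its covariance $\Sigma$ satisfies $\Sigma\ge\mathbf Q$, because $\hat{\mathbf x}(k)$ does not depend on $\mathbf w(k-1)$.

Inequality (5) with $\mathbf S=\mathbf P$ gives $\mathbf A_e\mathbf P\mathbf A_e^\top+\Sigma\le\mathbf P$. Thus $\mathbf A_e\mathbf P\mathbf A_e^\top\le\lambda\mathbf P$, which proves stability. Moreover, for $c'\ge0$, the bound $\Pi(k-\ell)\le(1+c')\mathbf P$ implies $\Pi(k)\le(1+\lambda c')\mathbf P$.

The state matrices of all covers have spectral norm at most $\sum_{i,j}\|A_{ij}\|_{\rm op}$. So a single $c$ gives $\Pi(k)\le(1+c)\mathbf P$ for $k<\ell$ on all covers. ∎

### C. Test trajectories

The converse proofs have two steps. We first show that an attainable bound implies an inequality for certain matrix-valued trajectories. We then show that these trajectories realize all the dual variables of the LMIs.

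A *test trajectory* on $\{0,\dots,T\}$ consists of an integer $d$ and the following objects:

- subspaces $\mathbb R^d\supseteq\mathcal H_i(0)\supseteq\dots\supseteq\mathcal H_i(T)$, with orthogonal projections $\Theta_i(k)$;
- orthogonal $d\times d$ matrices $U_{ij}(k)=U_{ji}(k)^\top$, for $j\in\mathcal N_i$ and $k<T$, such that
$$
U_{ij}(k)\,\mathcal H_i(k+1)\subseteq\mathcal H_j(k); \tag{10}
$$
- matrices $X_i(k)\in\mathbb R^{n_i\times d}$ with rows in $\mathcal H_i(k)$.

It is *fixed* if the $U_{ij}(k)$ do not depend on $k$. Define

$$
W_i(k)=X_i(k+1)-\Big(A_{ii}X_i(k)+\sum_{j\in\mathcal N_i}A_{ij}X_j(k)U_{ij}(k)\Big)\Theta_i(k+1),
$$

$$
J(h,k)=\sum_{t=h}^{k-1}\sum_i\Big(\|W_i(t)\|^2_{Q_i^{-1}}+\|C_iX_i(t)\|^2_{R_i^{-1}}\Big).
$$

The *test inequality* for $(T,\mathbf S,\mathbf P)$ is

$$
\sum_i\|X_i(T)\|^2_{P_i^{-1}}\le\sum_i\|X_i(0)\|^2_{S_i^{-1}}+J(0,T). \tag{11}
$$

Let $\rho_i(k)$ be the stack of $Q_i^{-1/2}W_i(k-1)$ and $R_i^{-1/2}C_iX_i(k)$. As in (2), the first block is $S_i^{-1/2}X_i(0)$ for $k=0$, and the second is omitted for $k=T$. The right-hand side of (11) equals $\sum_{i,k}\|\rho_i(k)\|^2$.

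The next lemma is the matching argument from the classical construction of Haar measure [19].

**Lemma 1.** For each $d$ and $\delta>0$ there are orthogonal $d\times d$ matrices $g_1,\dots,g_N$ with the following property. For every orthogonal $U$, some permutation $\pi$ satisfies $\|g_{\pi(s)}-Ug_s\|_{\rm op}\le\delta$ for all $s$.

*Proof.* Cover the orthogonal group with the smallest possible number of closed balls of radius $\delta/2$, with centers $g_1,\dots,g_N$ in the group. The balls centered at the $Ug_s$ also cover it. Join $s$ to $t$ if the balls at $Ug_s$ and $g_t$ meet.

Suppose that a set $\mathcal I$ of indices $s$ were joined to fewer than $|\mathcal I|$ indices $t$. The balls at those $g_t$ could replace the balls at $Ug_s$, $s\in\mathcal I$, giving a smaller covering. So Hall's theorem provides a perfect matching. ∎

**Lemma 2.** If $\mathbf P$ is attainable at time $T$ for fixed covers, then (11) holds for all fixed test trajectories. If it is attainable for switching covers, then (11) holds for all test trajectories.

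*Proof.* *Step 1: reduction to linear estimators.* Fix a cover and an estimator with $\Pi(T)\le\mathbf P$. Replace each $\hat x_u(T)$ by its $L^2$ projection onto the linear functions of the measurements available to $u$. Gaussian conditional expectations are linear, so the discarded part is orthogonal to every linear function of $\mathbf r$. The replacement therefore does not increase $\Pi(T)$. We obtain

$$
\mathbf P^{-1/2}\mathbf e(T)=\mathbf F\mathbf r,\qquad\|\mathbf F\|_{\rm op}\le1. \tag{12}
$$

Both the dynamics and the messages travel along the relation $\to$. Hence the block of $\mathbf F$ from $r_u(k)$ to unit $u'$ is zero unless $(u,k)\preceq(u',T)$.

Identity (12) holds for every value of $\mathbf r$. Given arbitrary sequences $x_u(k)$, choose $w$ so that (1) holds, and choose $v=-Cx$. All measurements and estimates then vanish, so $\mathbf P^{-1/2}\mathbf x(T)=\mathbf F\mathbf r$. This applies column by column to matrix-valued sequences.

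*Step 2: choice of the cover.* Fix a test trajectory, and let $\alpha^2$ and $\beta^2$ be the left and right sides of (11), with $\alpha,\beta\ge0$. Take $g_1,\dots,g_N$ from Lemma 1. For each link with $i<j$, choose $\pi_{ij}^k$ such that

$$
\|g_{\pi_{ij}^k(s)}-U_{ij}(k)g_s\|_{\rm op}\le\delta\quad\text{for all }s. \tag{13}
$$

The inverse permutation satisfies (13) with $i$ and $j$ exchanged. This defines a cover, which we take to be fixed if the test trajectory is fixed.

Apply Step 1 to this cover, with $x_{(i,s)}(k)=X_i(k)g_s$. Below, the constants in $O(\cdot)$ do not depend on $\delta$ or $N$. By (13),

$$
r_{(j,t)}(k)=O(1),\qquad r_{(j,t)}(k)\,g_t^\top\Theta_j(k)=\rho_j(k)+O(\delta). \tag{14}
$$

*Step 3: use of causality.* Put $\Lambda=\mathbf P^{-1/2}\mathbf x(T)$ and $\mu=\mathbf F^\top\Lambda$. Then $\|\Lambda\|^2=N\alpha^2$ and $\|\mu\|\le\sqrt N\alpha$.

Suppose that $((j,t),k)\preceq((i,s),T)$. Follow a chain of arrows between these points, using (10), (13) and the nesting of the subspaces. This gives an orthogonal $U$ with

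$$
g_t=Ug_s+O(\delta),\qquad U\mathcal H_i(T)\subseteq\mathcal H_j(k).
$$

Thus $\Lambda_{(i,s)}g_t^\top=P_i^{-1/2}X_i(T)U^\top+O(\delta)$, and the rows of the main term lie in $\mathcal H_j(k)$.

The block $\mu_{(j,t)}(k)$ is a sum of at most $(1+\max_i|\mathcal N_i|)^T$ such blocks $\Lambda_{(i,s)}$, each multiplied on the left by a contraction. Consequently

$$
\mu_{(j,t)}(k)=O(1),\qquad\mu_{(j,t)}(k)\,g_t^\top\big(I-\Theta_j(k)\big)=O(\delta). \tag{15}
$$

From $\Lambda=\mathbf F\mathbf r$, (14) and (15),

$$
N\alpha^2=\langle\mu,\mathbf r\rangle=\sum_{j,t,k}\big\langle\mu_{(j,t)}(k)g_t^\top,\rho_j(k)\big\rangle+O(N\delta)\le N\alpha\beta+O(N\delta).
$$

Divide by $N$ and let $\delta\to0$ to obtain $\alpha\le\beta$. ∎

### D. Proof of Theorem 1

Sufficiency is Proposition 1. Necessity follows from Lemma 2 and the next lemma.

**Lemma 3.** If (11) holds for all fixed test trajectories, then $\mathrm{FIX}(T,\mathbf S,\mathbf P)$ is feasible.

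*Proof.* *Step 1: duality.* Consider symmetric matrices $G_i(k)$, $0\le k\le T$, of the size of $\zeta_i$, and $G_{ij}(k)=G_{ji}(k)$, $0\le k<T$, of the size of $\zeta_{ij}$. Set $G_i(T+1)=0$ and $G_{ij}(T)=0$. Impose

$$
\begin{aligned}
G_i(k)-G_i(k+1)&\ge0&&(k\le T),\\
E_{ij}G_i(k)E_{ij}^\top-G_{ij}(k)&\ge0&&(k<T),\\
G_{ij}(k)-E_{ij}G_i(k+1)E_{ij}^\top&\ge0&&(k<T).
\end{aligned}\tag{16}
$$

These hold strictly for $G_i(k)=(T+1-k)I$ and $G_{ij}(k)=(T+\frac12-k)I$. We claim that (16) implies

$$
\phi(G):=\sum_{i,k}\big\langle H_i(k)^\top H_i(k),G_i(k)\big\rangle-\sum_i\big\langle\Gamma_i^\top P_i^{-1}\Gamma_i,G_i(T)\big\rangle\ge0. \tag{17}
$$

Given the claim, (F3) provides multipliers $Z_i(k),D_{ij}(k),B_{ij}(k)\ge0$ for the three lines of (16). We compare coefficients.

- Those of $G_{ij}(k)$ give the equality in (4).
- Those of $G_i(k)$, $k<T$, show that $Z_i(k)$ is the matrix defined in (3).
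- Those of $G_i(T)$ give $Y_i(T)-\Gamma_i^\top P_i^{-1}\Gamma_i=Z_i(T)\ge0$.

So (4) holds. To prove the claim, we fix $G$ satisfying (16) and build a fixed test trajectory from it.

*Step 2: factorizations.* Let $m\ge\max_i\dim\zeta_i$ and $d=(2T+1)m$. Divide the coordinates of $\mathbb R^d$ into blocks of size $m$, indexed by $0,\frac12,1,\dots,T$. Let $\Theta(\tau)$ project onto the blocks of index at least $\tau$, and let $\mathcal H_i(k)$ be the range of $\Theta(k)$. We group the blocks in two ways:

- the *node groups* are $\{k,k+\frac12\}$ for $k<T$, and $\{T\}$;
- the *link groups* are $\{0\}$, and $\{k+\frac12,k+1\}$ for $k<T$.

Choose a matrix $\Phi_i$ with $d$ columns whose column block $k$ has Gram matrix $G_i(k)-G_i(k+1)$ and whose half-integer blocks vanish. Then $\Phi_i\Theta(k)\Phi_i^\top=G_i(k)$.

For $j\in\mathcal N_i$, choose $\Psi_{ij}$ whose blocks $k$ and $k+\frac12$ have Gram matrices

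$$
E_{ij}G_i(k)E_{ij}^\top-G_{ij}(k)\qquad\text{and}\qquad G_{ij}(k)-E_{ij}G_i(k+1)E_{ij}^\top,
$$

respectively.

*Step 3: matching the two ends of a link.* On each node group, $E_{ij}\Phi_i$ and $\Psi_{ij}$ have the same Gram matrix. By (F2), $E_{ij}\Phi_iV_{ij}=\Psi_{ij}$ for an orthogonal $V_{ij}$ that is block diagonal with respect to the node groups. In particular, $V_{ij}$ commutes with $\Theta(k)$ for integer $k$.

On the link group $\{k+\frac12,k+1\}$, both $\Psi_{ij}$ and $\Psi_{ji}$ have Gram matrix $G_{ij}(k)-G_{ij}(k+1)$. So there are orthogonal matrices $O_{ij}=O_{ji}^\top$, block diagonal with respect to the link groups, with $\Psi_{ji}O_{ij}\Theta(\frac12)=\Psi_{ij}\Theta(\frac12)$. Define

$$
U_{ij}=V_{ji}O_{ij}V_{ij}^\top .
$$

Then $U_{ji}=U_{ij}^\top$. The matrix $O_{ij}$ maps the range of $\Theta(k+1)$ into that of $\Theta(k+\frac12)$, so (10) holds. Also,

$$
E_{ji}\Phi_jU_{ij}\Theta(1)=\Psi_{ji}O_{ij}\Theta(1)V_{ij}^\top=\Psi_{ij}\Theta(1)V_{ij}^\top=E_{ij}\Phi_i\Theta(1). \tag{18}
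$$

*Step 4: the trajectory.* Let $\Phi_i[x_j(k)]$ denote the rows of $\Phi_i$ indexed by $x_j(k)$, and set $X_i(k)=\Phi_i[x_i(k)]\Theta(k)$. By (10) and (18),

$$
X_j(k)U_{ij}\Theta(k+1)=\Phi_j[x_j(k)]U_{ij}\Theta(k+1)=\Phi_i[x_j(k)]\Theta(k+1).
$$

Comparing with (2) gives $\rho_i(k)=H_i(k)\Phi_i\Theta(k)$ for all $k$. Moreover $X_i(T)=\Gamma_i\Phi_i\Theta(T)$. For this trajectory, (11) is therefore exactly (17). ∎

### E. Proof of Theorem 2

The next lemma applies to fixed covers with fixed test trajectories, and to switching covers with all test trajectories.

**Lemma 4.** Let $\bar{\mathbf P}$ be a steady-state bound, and let $\kappa,\epsilon,\ell,\mathbf P$ be as in Theorem 2. Then the test inequality holds for $(\ell,\mathbf P,\mathbf P)$.

*Proof.* *Step 1: finite horizons.* Fix $T$, $\eta>0$ and a cover on $\{0,\dots,T\}$, and extend the cover with period $T$. Choose a multiple $T'\ge2T$ of $T$ at which some estimator has $\Pi(T')\le(1+\eta)\bar{\mathbf P}$. As in Lemma 2, we may take it to be linear.

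Setting $r_u(k)=0$ for $k<T'-T$ does not increase the error covariance. The states and measurements before time $T'-T$ then vanish, and $\mathbf x(T'-T)$ has covariance $\mathbf Q$. So $(1+\eta)\bar{\mathbf P}$ is attainable at time $T$ when $\mathbf S=\mathbf Q$. Apply Lemma 2 and let $\eta\to0$. The test inequality thus holds for $(T,\mathbf Q,\bar{\mathbf P})$, for every $T$.

Now fix a test trajectory on $\{0,\dots,\ell\}$, and put $p(k)=\sum_i\|X_i(k)\|^2_{\bar P_i^{-1}}$. Its restrictions to subintervals are test trajectories, and $Q_i^{-1}\le\kappa\bar P_i^{-1}$. Hence

$$
p(k)\le\kappa p(h)+J(h,k)\qquad(h\le k). \tag{19}
$$

*Step 2: contraction.* Let $L=\lceil4\kappa^2\rceil$. On $\{0,\dots,L\}$, replace $X_i(k)$ by $\frac kLX_i(k)$. This replaces $W_i(k)$ by $\frac kLW_i(k)+\frac1LX_i(k+1)$ and makes the initial value zero. The test inequality and (19) give

$$
p(L)\le2J(0,L)+\frac{2\kappa}{L^2}\sum_{k=1}^Lp(k)\le\tfrac12p(0)+3J(0,L). \tag{20}
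$$

The same holds on every interval of length $L$.

*Step 3: recovery of the constant.* Let $\nu=\lceil6\kappa\log(2/\epsilon)\rceil$, so that $\ell=2\nu L$ and $2^\nu\ge\kappa$. Put $\sigma_n=J(0,nL)$, and define

$$
a_0=0,\qquad a_{n+1}=\tfrac12a_n+3(\sigma_{n+1}-\sigma_n).
$$

By (20), $p(nL)\le2^{-n}p(0)+a_n$. Summing the recursion gives $\sum_{l\le n}a_l\le6\sigma_n$.

Let $\Delta=p(\ell)-p(0)-\sigma_{2\nu}$. We show that $\Delta\le\epsilon\sigma_{2\nu}$, and we may assume $\Delta>0$. For $\nu\le n\le2\nu$, inequality (19) with $h=nL$ and $k=\ell$ gives $\Delta+\sigma_n\le\kappa a_n$. So $s_n=6\Delta+\sum_{l\le n}a_l$ satisfies

$$
s_n\le6(\Delta+\sigma_n)\le6\kappa(s_n-s_{n-1}).
$$

Thus $s_{n-1}\le(1-\frac1{6\kappa})s_n$, and

$$
6\Delta\le s_\nu\le e^{-\nu/(6\kappa)}s_{2\nu}\le3\epsilon(\Delta+\sigma_{2\nu}).
$$

Since $\epsilon\le1$, it follows that $\Delta\le\epsilon\sigma_{2\nu}$. We have proved $p(\ell)\le p(0)+(1+\epsilon)J(0,\ell)$. Dividing by $1+\epsilon$ gives the result. ∎

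Lemmas 4 and 3 prove the first statement of Theorem 2. The second follows with Proposition 2. ∎

### F. Proof of Theorem 3

**Lemma 5.** If (11) holds for all test trajectories, then $\mathrm{SW}(T,\mathbf S,\mathbf P)$ is feasible.

*Proof.* For $k<T$, regard $G_i(k)\ge0$ as the covariance of a vector $(x,(\xi_j)_{j\in\mathcal N_i},w)$. Put $x^+=A_{ii}x+\sum_jA_{ij}\xi_j+w$, and write $G_i(k)[\cdot]$ for the covariance of the listed variables. Impose

$$
G_i(k)[x,\xi_j]=G_j(k)[\xi_i,x]\quad(k<T),\qquad G_i(k)[x^+]\ge G_i(k+1)[x]\quad(k<T-1). \tag{21}
$$

The choice $G_i(k)=\mathrm{diag}(I,I,2I)$ is strictly feasible. With the convention $G_i(T)[x]=G_i(T-1)[x^+]$, define

$$
\psi(G)=\sum_i\Big(\langle S_i^{-1},G_i(0)[x]\rangle-\langle P_i^{-1},G_i(T)[x]\rangle+\sum_{k<T}\big(\langle Q_i^{-1},G_i(k)[w]\rangle+\langle R_i^{-1},G_i(k)[C_ix]\rangle\big)\Big).
$$

Suppose that $\psi\ge0$ on this cone, and apply (F3). The multipliers of the equalities in (21) define forms $q_{ij}^k(x,\xi)=-q_{ji}^k(\xi,x)$. Those of the inequalities are matrices $\Omega_i(k+1)\ge0$. The multiplier of $G_i(k)\ge0$ is then the right side of (8) minus its left side, so (8) holds.

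To prove $\psi(G)\ge0$, we construct a test trajectory. Let $m$ bound the sizes of the $G_i(k)$, and let $d=(T+1)m$. We maintain the properties

$$
\dim\mathcal H_i(k)=(T+1-k)m,\qquad X_i(k)X_i(k)^\top=G_i(k)[x].
$$

For $k=0$, take $\mathcal H_i(0)=\mathbb R^d$ and any such $X_i(0)$.

At step $k<T$, use (F2) to extend $X_i(k)$ to a stack $(X_i(k),(\Xi_{ij})_j,\Upsilon_i)$ with rows in $\mathcal H_i(k)$ and Gram matrix $G_i(k)$. By (21), the stacks $(X_i(k),\Xi_{ij})$ and $(\Xi_{ji},X_j(k))$ have the same Gram matrix. Hence there are orthogonal matrices $U_{ij}(k)=U_{ji}(k)^\top$, mapping $\mathcal H_i(k)$ onto $\mathcal H_j(k)$, with $X_j(k)U_{ij}(k)=\Xi_{ij}$ for both orientations of each link.

The matrix $X_i^+=A_{ii}X_i(k)+\sum_jA_{ij}\Xi_{ij}+\Upsilon_i$ has Gram matrix $G_i(k)[x^+]$. By (F2), in a suitable orthonormal basis of $\mathcal H_i(k)$, its first $(T-k)m$ columns have Gram matrix $G_i(k+1)[x]$. Its last $m$ columns then have Gram matrix $G_i(k)[x^+]-G_i(k+1)[x]\ge0$. Let $\mathcal H_i(k+1)$ be the span of the first $(T-k)m$ basis vectors, and set $X_i(k+1)=X_i^+\Theta_i(k+1)$.

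This defines a test trajectory with $W_i(k)=\Upsilon_i\Theta_i(k+1)$, so that $W_i(k)W_i(k)^\top\le G_i(k)[w]$. Therefore (11) implies $\psi(G)\ge0$. ∎

*Item 1.* Necessity follows from Lemmas 2 and 5. For sufficiency, (F1) shows that $e_i^F=x_i-\hat x_i^F$ satisfies

$$
\|e_i^F\|^2_{\Omega_i(k)}+\|C_ie_i^F\|^2_{R_i^{-1}}\le\|e_i\|^2_{\Omega_i(k)}+\|v_i\|^2_{R_i^{-1}}.
$$

Taking only one nonzero vector $\xi_j$ in (8) gives $q_{ij}^k(0,\xi)\ge0$. Hence $q_{ij}^k(x,0)=-q_{ji}^k(0,x)\le0$.

Apply (8) at each unit, with $x$ its filtered error and $\xi_j$ the filtered error of its current neighbor, or zero if the link is open. In the sum over units, the two forms of a closed link cancel, and those of an open link are nonpositive. Summing also over $k$ gives (5), and hence $\Pi(T)\le\mathbf P$.

*Item 2.* The proof of Proposition 2 applies unchanged, also with open links, with $\mathbf A_e$ and $\Sigma$ depending on time. The analogue of Theorem 2 follows from Lemmas 4 and 5.

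*Item 3.* If a steady-state bound exists, item 2 gives a solution of some problem $\mathrm{SW}(\ell,\mathbf P,\mathbf P)$. Average (8) over $k=0,\dots,\ell-1$. Since $\Omega_i(0)=\Omega_i(\ell)>0$, the same positive definite matrix $\frac1\ell\sum_{k<\ell}\Omega_i(k)$ appears on both sides. This solves the one-step problem. The converse is the analogue of Proposition 2 with $\ell=1$. ∎

### G. Proofs of the corollaries

*Corollary 1.* A fixed cover of a tree is a disjoint union of copies of the tree. An estimator for (1) can be run independently on each copy, which proves the first statement.

If $(\mathbf A,\mathbf C)$ is detectable, all subsystems can compute the centralized Kalman predictor with a delay of at most $M$ samples. Its error covariance is at most $\gamma I$ for some $\gamma$, so Theorem 2 applies. Conversely, feasibility gives a bounded error by Proposition 2. The centralized Kalman covariance is then bounded, which implies detectability because $\mathbf Q>0$. ∎

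*Corollary 2.* Assume (a), and copy the labels to any fixed cover. Every unit has the same view as the subsystem it copies, so all units accept. By soundness, $\mathbf P$ is attainable for fixed covers, and Theorem 1 gives (c).

Assume (c), and use the matrices $D_{ij}(k)$ and $B_{ij}(k)$ as design data. Conditions (3) and (4) can be checked at radius one. This test is sound by Proposition 1, which gives (b). Clearly (b) implies (a). ∎

*Corollary 3.* Let $\bar P_i\ge Q_i$ be the limit of (9). Put $\Omega_i=\bar P_i^{-1}$ and $\Omega_i^F=(\bar P_i^F)^{-1}=\Omega_i+C_i^\top R_i^{-1}C_i$. Let $\chi_{ij}=1/\varsigma_j$ if $A_{ij}\ne0$, and $\chi_{ij}=0$ otherwise. With $\xi_i=x$, the fixed-point equation implies

$$
\Big\|\sum_jA_{ij}\xi_j+w\Big\|^2_{\Omega_i}\le\|w\|^2_{Q_i^{-1}}+\sum_j\chi_{ij}\|\xi_j\|^2_{\Omega_j^F}.
$$

Since $\sum_j\chi_{ji}\le1$, inequality (8) holds with $q_{ij}(x,\xi)=\chi_{ij}\|\xi\|^2_{\Omega_j^F}-\chi_{ji}\|x\|^2_{\Omega_i^F}$. Theorem 3 gives the first statement.

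For the second, Theorem 3 provides a solution of $\mathrm{SW}(1,\mathbf P,\mathbf P)$ for $\tilde{\mathbf A}=[\sqrt{\varsigma_j}A_{ij}]$. Summing (8) over the network gives

$$
\|\tilde{\mathbf A}\mathbf x+\mathbf w\|^2_{\mathbf P^{-1}}\le\|\mathbf x\|^2_{(\mathbf P^F)^{-1}}+\|\mathbf w\|^2_{\mathbf Q^{-1}},
$$

that is, $\tilde{\mathbf A}\mathbf P^F\tilde{\mathbf A}^\top+\mathbf Q\le\mathbf P$. The diagonal blocks say that the update (9) maps $\mathbf P$ to a matrix at most $\mathbf P$. The update is monotone [1, Lemma 3 of the arXiv version]. Its iterates from zero are therefore nondecreasing and bounded, so they converge. ∎
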